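\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\VCdim}{VCdim}
\DeclareMathOperator{\Feat}{Feat}

\begin{document}

\title{Resampling and Out-of-Distribution Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Why should a rule that fits the training data keep working after the distribution changes? Aaronson, Lee, and Li showed that a sparse rule does, as long as the two distributions overlap on the features read by the rule or by the ground truth. Their proof rests on the sample complexity bound of Blumer et al., and hence on the classical double sampling argument.

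Here we prove their theorem from first principles in about a page. Double sampling is replaced by one observation. If with probability $p$ some hypothesis of error at least $\eta$ fits all $m$ samples, then for every set $T$ of positions, with probability at least $p\eta^{|T|}$ some hypothesis errs exactly on $T$. Summing over $T$ shows that $p(1+\eta)^m$ is at most the number of ways the class can label $m$ points. The proof needs no concentration inequality, no random permutation of the sample, and no bound on the VC-dimension of a union. It also covers subspace juntas.
\end{abstract}

\section{Introduction}

Bertrand Russell's chicken, fed every morning of its life, held a theory that fit all of its data and failed on the day that circumstances changed. A classifier trained on daytime photographs and deployed at night is in a similar position. What would entitle it to more confidence than the chicken?

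Aaronson, Lee, and Li \cite{ALL} give an answer in terms of sparsity. Suppose that the ground truth and the hypotheses each read only $k$ out of $n$ features. Their main theorem says that, after a number of samples logarithmic in $n$, every hypothesis that fits the data is accurate under every test distribution that overlaps the training distribution on the at most $2k$ features involved. If neither the classifier nor the ground truth looks at the sky, then the sky may turn black.

The passage from training error to test error in this theorem takes two lines. The work lies in showing that all consistent hypotheses, of which there may be infinitely many, are accurate on the \emph{training} distribution. For this, \cite{ALL} first bounds the VC-dimension of a union of classes, using Sauer's Lemma, a Chernoff bound, and a quadratic inequality. It then invokes the theorem of Blumer et al.\ \cite{BEHW}. The proof of that theorem adjoins a second sample, shows by a tail bound that an inaccurate hypothesis errs often there, randomly exchanges points between the samples, and takes a union bound over labelings of the combined sample. Finally it applies Sauer's Lemma and solves an inequality involving both $m$ and $\log m$. We show that all of these steps, except for a single use of Sauer's Lemma, can be replaced by one paragraph.

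\subsection{Our Approach}

Imagine a poor classifier that, by luck, gets every training photograph right. Replace the third and seventh photographs by fresh ones. If the classifier's error rate is at least $\eta$, then with probability at least $\eta^2$ it now errs on the third and seventh photographs and on no others. But the edited training set is just another random training set, and any set of positions would have served as well as $\{3,7\}$. So if lucky classifiers are common, a random training set must exhibit exponentially many different patterns of mistakes on average. A sparse class does not have that many patterns.

\subsection{Our Results}

\paragraph{Sparse hypotheses.}
We prove the main theorem of \cite{ALL} (Theorem 4 there, which includes their Theorem 3) with the explicit sample size
\[
m \ge \frac{4}{r\epsilon}\left(d\ln\frac{2}{r\epsilon} + k\ln n + \ln\frac1\delta\right).
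\]
Here $d$ is the VC-dimension of the base class, $r$ measures the overlap, $\epsilon$ is the test error, and $\delta$ is the failure probability. The whole argument consists of Lemma~\ref{lem:sauer}, Lemma~\ref{lem:resample}, and the proof of Theorem~\ref{thm:sparse}. It invokes no outside result.

\paragraph{Subspace juntas.}
The same proof gives the basis-independent version, Theorems 5 and 6 of \cite{ALL} (our Theorem~\ref{thm:subspace}). We do not revisit that paper's agnostic extensions or its VC bounds for semi-algebraic classes.

\section{Related Work}

Double sampling goes back to Vapnik and Chervonenkis \cite{VC}. Haussler and Welzl \cite{HW} used it for their $\epsilon$-net theorem, and Blumer et al.\ \cite{BEHW} used it for PAC learning; see \cite[Chapter 3]{KV} for a textbook account. In the notation of Lemma~\ref{lem:resample} it gives $p \le 2\,\Pi_{\cH}(2m)\,2^{-\eta m/2}$ for $m\ge 8/\eta$, where we obtain $p\le \Pi_{\cH}(m)(1+\eta)^{-m}$ for all $m$. Later refinements \cite{KPW,SAB,LLM} improve the constants by taking samples of unequal sizes, while keeping both the binomial tail estimate and the permutation step. The survey \cite{MV} describes further constructions of $\epsilon$-nets.

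These proofs are the closest earlier work, and we borrow from them the idea of testing a lucky hypothesis on fresh points. The difference is that we ask it to fail on \emph{all} the fresh points. That event is unlikely, but its probability is simply a product, and summing over the positions of the fresh points makes up for its small size. Comparing a count with its expectation under a modified sample is also in the spirit of Clarkson and Shor \cite{CS}. We know of no earlier appearance of Lemma~\ref{lem:resample} or its proof, and it is the only ingredient we claim as new.

The remaining ingredients are standard. Lemma~\ref{lem:sauer} is a familiar weakening of the lemma of Sauer, Shelah, and Vapnik and Chervonenkis \cite{Sauer,Shelah,VC}, proved by the usual induction. The weight ratio comes from Ben-David, Shalev-Shwartz, and Urner \cite{BSU}, and Ben-David and Urner \cite{BU} use such ratios to move $\epsilon$-nets between distributions. Applying the ratio only to the relevant features is the idea of \cite{ALL}. Our sample size is somewhat smaller than the one stated in \cite{ALL}, but up to constants that saving could also be extracted from \cite{BEHW}.

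\section{Preliminaries}

\paragraph{Notation.}
The training and test distributions over inputs are $\D$ and $\D'$, and the ground truth is $f$. A hypothesis $h$ is \emph{consistent} with a sample $S=(x_1,\dots,x_m)$ if $h(x_i)=f(x_i)$ for all $i\in[m]$. As usual, the functions and events we name are assumed to be measurable.\footnote{Beyond the hypotheses themselves, this concerns only the events $B_T$ in Lemma~\ref{lem:resample}. They are measurable for countable classes, and measurable in the completion for Borel-parameterized classes on standard Borel spaces. The proof in \cite{ALL} inherits an assumption of this kind from \cite{BEHW}, and some such assumption is necessary \cite{CFR}.}

\begin{definition}
A class $\cH$ of $\{0,1\}$-valued functions \emph{shatters} a finite set if it realizes every labeling of that set, and $\VCdim(\cH)$ is the supremum of the sizes of shattered sets. The \emph{growth function} of $\cH$ is
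\[
\Pi_{\cH}(m) := \max_{x_1,\dots,x_m}\bigl|\{(h(x_1),\dots,h(x_m)) : h\in\cH\}\bigr|.
\]
\end{definition}

We need Sauer's Lemma only in the following form, which involves no binomial coefficients.

\begin{lemma}[Sauer's Lemma, exponential form]\label{lem:sauer}
If $\VCdim(\cH)\le d$ and $t\in(0,1]$, then $\Pi_{\cH}(m)\le t^{-d}(1+t)^m$.
\end{lemma}

\begin{proof}
The labelings of $m$ given points form a set $P\subseteq\{0,1\}^m$ that shatters no $d+1$ coordinates. We bound the size of every such $P$ by induction on $m$. If $m=0$ or $d=0$, then $|P|\le1$ and we are done. Otherwise, let $U$ be the set of strings in $\{0,1\}^{m-1}$ with at least one extension in $P$, and let $V$ be the set of those with two. Then $U$ shatters no $d+1$ coordinates. Also $V$ shatters no $d$ coordinates, since $P$ would shatter them together with the last one. Hence
\[
|P|=|U|+|V|\le \bigl(t^{-d}+t^{-(d-1)}\bigr)(1+t)^{m-1}=t^{-d}(1+t)^m. \qedhere
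\]
\end{proof}

\subsection{Overlap between Distributions}

We measure overlap exactly as \cite{ALL} does.

\begin{definition}[Weight ratio \cite{BSU}]
For distributions $\D,\D'$ on a common space and $\epsilon\in(0,1]$, let
\[
\rho_{\D,\D'}(\epsilon):=\inf_{E:\ \Pr_{\D'}[E]\ge\epsilon}\ \frac{\Pr_{\D}[E]}{\Pr_{\D'}[E]}.
\]
\end{definition}

Thus if $\rho_{\D,\D'}(\epsilon)\ge r$, every event of test probability at least $\epsilon$ has training probability at least $r\epsilon$.

\section{Sparse Hypotheses}

Inputs now lie in $\X^n$, for a feature space $\X$. Given a base class $\cH_k$ of functions $\X^k\to\{0,1\}$, the class $\hat{\cH}_k$ of \emph{$k$-sparse hypotheses} is obtained by applying a member of $\cH_k$ to an ordered list of $k$ distinct features of the input, in all possible ways. We write $\Feat(h)$ for the set of features on which $h$ depends, and $\D_A$ for the marginal of $\D$ on the features $A\subseteq[n]$.

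We begin with the lemma that replaces double sampling. It holds for any class on any sample space.

\begin{lemma}[Resampling]\label{lem:resample}
Fix a class $\cH$, a ground truth $f$, a distribution $\D$, and $\eta\in(0,1]$. Call $h\in\cH$ \emph{bad} if $\Pr_{x\sim\D}[h(x)\ne f(x)]\ge\eta$. Let $p$ be the probability that some bad hypothesis is consistent with $S\sim\D^m$. Then
\[
p\,(1+\eta)^m\le\Pi_{\cH}(m).
\]
\end{lemma}

\begin{proof}
For $T\subseteq[m]$, let $B_T$ be the set of samples $(x_1,\dots,x_m)$ for which some bad $h$ has $\{i: h(x_i)\ne f(x_i)\}=T$. In particular, $p=\Pr[B_\emptyset]$.

Fix $T$. Draw $S\sim\D^m$, and form $S'$ by redrawing the points at the positions in $T$ independently from $\D$, so that also $S'\sim\D^m$. Condition on any $S\in B_\emptyset$, and take a bad $h$ consistent with $S$. This $h$ is still correct on the points that were kept, and with probability at least $\eta^{|T|}$ it errs on all the redrawn points, in which case $S'\in B_T$. Averaging over $S$ gives $\Pr[B_T]\ge p\,\eta^{|T|}$.

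On any one sample, the labeling given by $h$ determines the positions where $h$ errs. So no sample lies in $B_T$ for more than $\Pi_{\cH}(m)$ sets $T$, and
\[
\Pi_{\cH}(m)\ \ge\ \sum_{T\subseteq[m]}\Pr[B_T]\ \ge\ p\sum_{T\subseteq[m]}\eta^{|T|}\ =\ p\,(1+\eta)^m. \qedhere
\]
\end{proof}

The main theorem follows by comparing the growth rates $(1+t)^m$ and $(1+\eta)^m$ in the two lemmas.

\begin{theorem}[{\cite[Theorem 4]{ALL}}, with explicit sample size]\label{thm:sparse}
Let $\D$ be a distribution over $\X^n$, let $f\in\hat{\cH}_k$, let $d:=\VCdim(\cH_k)<\infty$, and let $\epsilon,\delta,r\in(0,1]$. Suppose that
\begin{equation}\label{eq:m}
m \ge \frac{4}{r\epsilon}\left(d\ln\frac{2}{r\epsilon} + k\ln n + \ln\frac1\delta\right).
\end{equation}
Then with probability at least $1-\delta$ over $S\sim\D^m$, every $h\in\hat{\cH}_k$ consistent with $S$ satisfies
\[
\Pr_{x\sim\D'}[h(x)=f(x)]\ge1-\epsilon
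\]
for every distribution $\D'$ with $\rho_{\D_A,\D'_A}(\epsilon)\ge r$, where $A:=\Feat(h)\cup\Feat(f)$.
\end{theorem}

\begin{proof}
Set $\eta:=r\epsilon$. There are at most $n^k$ lists of features, and each contributes at most $\Pi_{\cH_k}(m)$ labelings of a sample. Apply Lemma~\ref{lem:resample} to $\hat{\cH}_k$, and Lemma~\ref{lem:sauer} to $\cH_k$ with $t=\eta/2$. The probability that some bad hypothesis is consistent with $S$ is then
\[
p\ \le\ \frac{n^k\,\Pi_{\cH_k}(m)}{(1+\eta)^m}
\ \le\ n^k\left(\frac2\eta\right)^{d}\left(\frac{1+\eta/2}{1+\eta}\right)^{m}
\ \le\ n^k\left(\frac2\eta\right)^{d}e^{-\eta m/4}\ \le\ \delta.
\]
The third inequality uses $\frac{1+\eta/2}{1+\eta}=1-\frac{\eta}{2(1+\eta)}\le1-\frac\eta4$, and the fourth is \eqref{eq:m}.

Now suppose that no bad hypothesis is consistent with $S$, and let $h$ and $\D'$ be as in the statement. The event $h(x)\ne f(x)$ depends only on the features in $A$. If its probability under $\D'_A$ were at least $\epsilon$, then its probability under $\D_A$ would be at least $r\epsilon=\eta$, making $h$ bad. So its test probability is less than $\epsilon$.
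\end{proof}

\paragraph{Comparison with the original statement.}
If $\D_A=\D'_A$ then the weight ratio is $1$, so taking $r=1$ gives \cite[Theorem 3]{ALL}. Taking $n=k=r=1$ and $\D'=\D$ gives the bound of Blumer et al. The sample size in \cite[Theorem 4]{ALL} is written as
\begin{equation}\label{eq:orig}
m\ge C\,\frac{d+k\ln n}{r\epsilon}\,\ln\frac1{\delta r\epsilon}.
\end{equation}
With $C=16$ this implies \eqref{eq:m}, under the usual convention that the last logarithm is taken to be at least $\ln2$. Appendix~\ref{app:constants} checks the arithmetic and shows that, for an absolute constant $C$, some such convention is needed.

\section{Subspace Juntas}

We used sparsity only to count labelings and to identify a marginal that determines whether $h$ and $f$ agree. So the proof carries over when the relevant directions are not coordinate axes.

\begin{definition}
A \emph{$k$-subspace junta} is a function on $\R^n$ of the form $x\mapsto g(Wx)$, with $W\in\R^{k\times n}$ and $g:\R^k\to\{0,1\}$.
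\end{definition}

For a subspace $A\subseteq\R^n$, let $P_A$ be the orthogonal projection onto $A$, and let $\D_A$ be the law of $P_Ax$ for $x\sim\D$.

\begin{theorem}[{\cite[Theorem 6]{ALL}}, with explicit sample size]\label{thm:subspace}
Let $\cF$ be a class of $k$-subspace juntas with $d:=\VCdim(\cF)<\infty$, and let $f(x)=g^*(W^*x)$ belong to $\cF$. Let $\D$ be a distribution over $\R^n$, let $\epsilon,\delta,r\in(0,1]$, and suppose that
\[
m \ge \frac{4}{r\epsilon}\left(d\ln\frac{2}{r\epsilon} + \ln\frac1\delta\right).
\]
Then with probability at least $1-\delta$ over $S\sim\D^m$, every $h(x)=g(Wx)$ in $\cF$ consistent with $S$ satisfies $\Pr_{x\sim\D'}[h(x)=f(x)]\ge1-\epsilon$ for every $\D'$ with $\rho_{\D_A,\D'_A}(\epsilon)\ge r$, where $A$ is the span of the rows of $W$ and $W^*$.
\end{theorem}

\begin{proof}
Repeat the computation in the proof of Theorem~\ref{thm:sparse}, applying both lemmas to $\cF$ and omitting the factor $n^k$. With probability at least $1-\delta$, every consistent $h$ has error less than $r\epsilon$ under $\D$. Since $W=WP_A$ and $W^*=W^*P_A$, the event $h(x)\ne f(x)$ depends only on $P_Ax$. The bound on the weight ratio therefore makes its test probability less than $\epsilon$.
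\end{proof}

\section{Open Problems}

Lemma~\ref{lem:resample} suggests two questions.

\paragraph{Agnostic generalization.}
The agnostic theorems of \cite{ALL} rely on the $O((d+\log(1/\delta))/\epsilon^2)$ sample bound for empirical risk minimization, which is usually proved by chaining. Our lemma uses the fact that the hypothesis starts with no mistakes. Is there a comparably short argument when it starts with many?

\paragraph{The base of the exponent.}
A single hypothesis of error $\eta$ survives $m$ samples with probability $(1-\eta)^m$. Our factor $(1+\eta)^{-m}$ has the same base to first order in $\eta$, but a larger one when $\eta$ is a constant. Can a variant of the proof close this gap without becoming longer?

\section{AI Disclosure}
The argument and the text of this note were produced by Claude, an AI model.

\appendix

\section{Comparing the Sample Sizes}\label{app:constants}

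Let $K:=d+k\ln n$ and $L:=\max\{\ln\frac1{\delta r\epsilon},\,\ln2\}$. If $K=0$, then $d=0$ and $n=k=1$, so $f$ is the only hypothesis and there is nothing to prove. Otherwise both $K$ and $L$ are at least $\ln 2>1/2$, and
\[
d\ln\frac2{r\epsilon}\le 2dL,\qquad k\ln n\le 2(k\ln n)L,\qquad \ln\frac1\delta\le L\le 2KL.
\]
Summing, the right side of \eqref{eq:m} is at most $16KL/(r\epsilon)$, as claimed. The same calculation with $K:=d$ recovers the sample sizes of \cite[Theorems 5 and 6]{ALL} from Theorem~\ref{thm:subspace}.

The lower cutoff in $L$ matters only when $\delta r\epsilon>1/2$. To see that some cutoff is necessary, take $n=k=r=1$, let $\D=\D'$ be uniform on $\X=[M]$ with $M\ge3$, and set $\epsilon=\delta=1-2/M$. Let the class consist of $f\equiv0$ and the functions $h_j(x)=\mathbf{1}\{x\ne j\}$ for $j\in[M]$. No member vanishes on exactly two out of three distinct points, so $d\le2$. For any fixed $C$, the right side of \eqref{eq:orig} without a cutoff tends to $0$ as $M\to\infty$, so it eventually permits $m=1$. But $h_{x_1}$ is always consistent with the sample $(x_1)$, and it agrees with $f$ with probability only $1/M<1-\epsilon$.

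\end{document}
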